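\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\Sb}{\overline{\mS}}
\newcommand{\Pb}{\overline{\calP}}
\newcommand{\Lh}{\widehat{\Lambda}}
\newcommand{\zero}{\mathbf{o}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\ext}{{\textstyle\bigwedge}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
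\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Classification of the $\nu$-metrics]{On the $\nu$-metrics for plants over $\calA_+$: their classification by a homotopy index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\calA_+$ be the complex algebra of transfer functions whose impulse response is an integrable function plus an absolutely summable series of delayed impulses. We call a metric on the plants with a coprime factorization over $\calA_+$ a $\nu$-metric if it induces the graph topology and if, like Vinnicombe's metric, its value on each pair is either $1$ or the supremum of the chordal distance between the frequency responses. We determine all $\nu$-metrics, for any number of inputs and outputs and any nonzero group of admissible delays. For scalar plants with arbitrary delays, they correspond bijectively to the subgroups of $\mZ\oplus(\mR\wedge_{\mQ}\mR)$ that meet $\mZ$ trivially. All of them extend Vinnicombe's metric and satisfy his robust stability inequality. We also find the exact number of rationally independent delays at which uniqueness is lost. The proof rests on an $h$-principle, which gives a complete homotopy invariant for pairs of plants at chordal distance less than $1$. For scalar plants this invariant includes a Hopf invariant, which winding numbers do not detect.
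\end{abstract}

\maketitle

\section{Introduction}

Let $R$ be an integral domain of stable transfer functions, with field of fractions $\mF(R)$. The {\em stabilization problem} for a plant $P\in\mF(R)^{p\times m}$ asks for a controller $C\in\mF(R)^{m\times p}$ such that
$$
\mathbf{H}(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C& I\end{bmatrix}
$$
has its entries in $R$. In the {\em robust stabilization problem}, the same controller has to work for all plants near $P$, and this calls for a metric on plants. For rational plants, the standard choice is the $\nu$-metric of Vinnicombe \cite{Vin}. Let $\kappa(P_1,P_2)$ be the supremum over all frequencies of the chordal distance between $P_1$ and $P_2$. Vinnicombe's distance is $\kappa(P_1,P_2)$ if a certain winding number vanishes, and it is $1$ otherwise.

Ball and Sasane \cite{BalSas} carried this construction over to several rings of nonrational functions. For the ring $\calA_+$ of stable systems with delays, their metric $d_{\calA_+}$ uses two winding numbers: a real one (the mean motion) and an integer one. Rupp and Sasane \cite{RupSas} observed that another natural recipe, taken from \cite{Sas}, gives different values on scalar plants over $\calA_+$. Their work raises the question of how many extensions there are, and which conditions can take the place of Vinnicombe's. We answer this question for all metrics of the following form.

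\begin{definition}\label{def_nu}
Let $\mS(R,p,m)$ be the set of $p\times m$ plants with a right coprime factorization over $R$. A metric $d$ on $\mS(R,p,m)$ is a {\em $\nu$-metric} if
\begin{enumerate}
\item $d(P_1,P_2)\in\{\kappa(P_1,P_2),1\}$ for all $P_1,P_2$, and
\item $d$ induces the graph topology, that is, the topology of uniform convergence of coprime factors.
\end{enumerate}
\end{definition}

As in \cite{BalSas,RupSas}, all coefficients are complex. Let $\Lambda$ be a nonzero additive subgroup of $\mR$, and let $\calA_+^\Lambda$ consist of the elements of $\calA_+$ whose delays lie in $\Lambda$, so that $\calA_+=\calA_+^{\mR}$. Set
$$
\calP:=\{(P_1,P_2)\in\mS(R,p,m)^2:\kappa(P_1,P_2)<1\}.
$$
In Section~\ref{sec_recap} we define a group $\Gamma$ and a {\em homotopy index} $\Ind:\calP\to\Gamma$. For $R=\calA_+^\Lambda$, the two winding numbers are the images of $\Ind$ under homomorphisms $a:\Gamma\to\Lambda$ and $k:\Gamma\to\mZ$. If $\Pi:=\ker a\cap\ker k$, then $\ker a=\mZ\times\Pi$. Our results are as follows.

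\begin{theorem}\label{thm_components}
Let $R=\calA_+^\Lambda$ and $p,m\geq1$. Then $\Ind$ induces a bijection from the set of path components of $\calP$ onto $\Gamma$. Every component contains pairs with arbitrarily small $\kappa$.
\end{theorem}

\begin{theorem}\label{thm_main}
The $\nu$-metrics on $\mS(\calA_+^\Lambda,p,m)$ are exactly the functions
\begin{equation}\label{eq_dH}
d_H(P_1,P_2):=\begin{cases}\kappa(P_1,P_2)&\text{if }\kappa(P_1,P_2)<1\text{ and }\Ind(P_1,P_2)\in H,\\ 1&\text{otherwise,}\end{cases}
\end{equation}
where $H$ is a subgroup of $\mZ\times\Pi$ which meets the factor $\mZ$ trivially. Distinct subgroups give distinct metrics, and $d_\Pi=d_{\calA_+}$. Each $d_H$ agrees with Vinnicombe's metric on rational plants, and satisfies his robust stability inequality \eqref{eq_robust}.
\end{theorem}

Let $\rank\Lambda$ denote the dimension of the $\mQ$-span of $\Lambda$.

\begin{theorem}\label{thm_count}
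If $\Lambda=\mR$, then for all $p,m$ there are $2^{2^{\aleph_0}}$ $\nu$-metrics, and for $p=m=1$ we have $\Pi\cong\mR\wedge_\mQ\mR$. For general $\Lambda$, set $j_0:=2\max(p,m)$ if $\min(p,m)=1$, and $j_0:=3$ otherwise. Then the following are equivalent:
\begin{enumerate}
\item $d_{\calA_+}$ is the only $\nu$-metric on $\mS(\calA_+^\Lambda,p,m)$;
\item every pair with $d_{\calA_+}(P_1,P_2)<1$ can be joined in $\calP$ to the diagonal;
\item $\rank\Lambda<j_0$.
\end{enumerate}
\end{theorem}

The link between the winding number condition and homotopies of plants goes back to Vinnicombe \cite{VinBook}. Brinsmead and Anderson proved that the two are equivalent for multivariable rational plants \cite{BriAnd1}, and found an additional Cauchy index condition for real scalar ones \cite{BriAnd2}. In the Callier--Desoer class, small $\nu$-metric balls are path connected \cite{KhoCanJon}, which is used in robustness analysis by integral quadratic constraints \cite{CanJonKao}. Theorem~\ref{thm_count} shows that the global equivalence fails for scalar plants as soon as there are two incommensurate delays.

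The main step is Theorem~\ref{thm_h}, an $h$-principle which says that analyticity creates no obstructions beyond the topological ones. Several ingredients come from elsewhere. The comparison of holomorphic with continuous maps is in the spirit of Segal \cite{Seg}. Making a continuous function nearly analytic by an inner multiplier is the device of Douglas and Rudin \cite{DouRud}. Its repeated use to push boundary values along analytic discs is familiar from the work of Forstneri\v{c} and Globevnik \cite{ForGlo}. Homotopy classes of maps on tori were used in almost periodic factorization by Brudnyi, Rodman and Spitkovsky \cite{BruRodSpi}.

Section~\ref{sec_recap} fixes the notation and defines the index, and Section~\ref{sec_example} gives an example. Theorem~\ref{thm_components} is proved in Section~\ref{sec_h}. The $\nu$-metrics are classified for an abstract ring in Section~\ref{sec_class}, and Theorems~\ref{thm_main} and \ref{thm_count} are deduced in Section~\ref{sec_delay}.

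\section{Recap of the factorization approach, and the homotopy index}\label{sec_recap}

\subsection{The rings}
Let $X$ be a compact Hausdorff space, and let $R\subset C(X)$ be a subalgebra which contains the constants and is an integral domain. All topologies come from the supremum norm $\|\cdot\|_\infty$. We write $\inv R$ for the group of units of $R$. We assume throughout that:
\begin{itemize}
\item[(R1)] $R$ is a Banach algebra in some norm, and the spectral radius of each $f\in R$ is $\|f\|_\infty$.
\item[(R2)] There is a multiplicatively closed set $\Theta\subset R$ of functions of modulus $1$ such that $\{\overline{\theta}f:\theta\in\Theta,\ f\in R\}$ is dense in $C(X)$.
\item[(R3)] There are unital homomorphisms $\varphi_r:R\to R$, $0\leq r\leq1$, contractive for $\|\cdot\|_\infty$, such that $r\mapsto\varphi_rf$ is continuous for each $f$, $\varphi_1$ is the identity, and $\varphi_0(R)=\mC$.
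\end{itemize}
One example is the {\em Wiener algebra} of absolutely convergent power series in $z_0,\dots,z_j$. Here $X=\mT^{j+1}$, the set $\Theta$ consists of the powers of $z_0\cdots z_j$, and $(\varphi_rf)(z)=f(rz)$.

The main example is $\calA_+^\Lambda$. Put $e_t(s):=e^{-ts}$ and $b(s):=(s-1)/(s+1)$. The elements of $\calA_+^\Lambda$ are the functions
$$
f=\widehat{f_a}+f_{AP},\qquad f_{AP}=\sum_{t\in\Lambda,\ t\geq0}f_te_t,
$$
where $\widehat{f_a}$ is the Laplace transform of $f_a\in L^1(0,\infty)$ and $\sum|f_t|<\infty$. The Banach algebra norm is $\|f_a\|_{L^1}+\sum|f_t|$. Let $X$ be the maximal ideal space of the $C^*$-algebra on $i\mR$ generated by $b$ and the $e_t$, $t\in\Lambda$. Then (R1) holds by \cite[Theorem~4.18.6]{HilPhi}. Condition (R2) holds with
$$
\Theta=\{b^je_t:j\geq0,\ 0\leq t\in\Lambda\},
$$
since the functions $\overline{\theta}f$ form an algebra containing the generators and their conjugates. For (R3), take $(\varphi_rf)(s)=f(s-\log r)$ and $\varphi_0f=f_0$; compare \cite{BruSas}.

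\subsection{The notation $\Gr$, $\kappa$, $\calM$}
Put $n:=p+m$. Let $\Gr$ be the Grassmannian of $m$-dimensional subspaces of $\mC^n=\mC^p\oplus\mC^m$, with base point $\zero:=0\oplus\mC^m$. The {\em chordal distance} is $\kappa(E,F):=\|\pi_E-\pi_F\|$, where $\pi_E$ is the orthogonal projection onto $E$.

Suppose that $E,F$ are the ranges of $n\times m$ matrices $G_1,G_2$. Then $\kappa(E,F)<1$ if and only if $G_1^*G_2$ is invertible, and if and only if $F$ is the graph of a linear map $E\to E^\perp$. If $E,F$ are the graphs of $Z_1,Z_2:M\to M^\perp$, where $M\in\Gr$, then
\begin{equation}\label{eq_chordal}
\kappa(E,F)=\|(I+Z_2Z_2^*)^{-1/2}(Z_2-Z_1)(I+Z_1^*Z_1)^{-1/2}\|.
\end{equation}

\begin{lemma}\label{lem_move}
For $E,F\in\Gr$ with $\kappa(E,F)<1$, there are matrices $u(E,F)$ and $\nn(E,F)$, depending continuously on $(E,F)$, such that:
\begin{enumerate}
\item $u(E,F)$ is unitary and maps $E$ onto $F$, and $u(E,E)=I$.
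\item $\nn=\nn(E,F)$ has norm less than $1$, and for every $\zeta\in\mC$ the number $\kappa_\zeta:=\kappa(e^{\zeta\nn}E,e^{\zeta\nn}F)$ satisfies
$$
\kappa_\zeta<1,\qquad \kappa_\zeta\leq2\kappa(E,F),\qquad |\zeta-1|\,\kappa_\zeta\leq2 .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S:=\pi_E+\pi_F-I$. Then $S^2=I-(\pi_E-\pi_F)^2$ is invertible, $S\pi_E=\pi_FS$ and $S\pi_F=\pi_ES$. So $|S|$ commutes with $\pi_E$ and $\pi_F$, and the reflection $\Sigma:=S|S|^{-1}$ maps $E$ onto $F$. Take $u(E,F):=\Sigma(2\pi_E-I)$.

The form $\langle Sv,v\rangle$ is positive definite on $E$ and negative definite on $E^\perp$. Both subspaces are invariant under $|S|^{-1/2}$, so the same is true of $\langle\Sigma v,v\rangle$. Hence $M:=\ker(\Sigma-I)$ has dimension $m$, and $E$ is the graph of a map $-Z:M\to M^\perp$ with $\|Z\|<1$. Then $F=\Sigma E$ is the graph of $Z$.

Let $\nn$ equal $Z$ on $M$ and $0$ on $M^\perp$. Then $e^{\zeta\nn}=I+\zeta\nn$ carries $E$ and $F$ to the graphs of $(\zeta-1)Z$ and $(\zeta+1)Z$. The matrix $I+\overline{(\zeta-1)}(\zeta+1)Z^*Z$ has real part $I+(|\zeta|^2-1)Z^*Z>0$, and so $\kappa_\zeta<1$. By \eqref{eq_chordal},
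$$
\kappa_\zeta\leq2\|Z(I+|\zeta-1|^2Z^*Z)^{-1/2}\|,\qquad \kappa(E,F)=\frac{2\|Z\|}{1+\|Z\|^2}\geq\|Z\|.
$$
The other two inequalities follow.
\end{proof}

Subdividing $[0,1]$ and using (1), we see that every homotopy $\gamma_t$ of maps from a compact space to $\Gr$ has a {\em unitary lift}. This means that $\gamma_t=u_t\gamma_0$, where $u_t$ is unitary valued and jointly continuous, and $u_0=I$.

Let $\calM:=C(X,\Gr)$, with the metric $\kappa(f,g):=\max_x\kappa(f(x),g(x))$. The ball
$$
\calB(f):=\{g\in\calM:\kappa(f,g)<1\}
$$
consists of the graphs over $f$, and so it is contractible. If $g\in\calB(f)$ is the graph of $Z$, let $\sigma_{f,g}(t)$ be the graph of $tZ$, $0\leq t\leq1$. This path stays within distance $\kappa(f,g)$ of $f$, and it also lies in $\calB(g)$.

\subsection{The notation $\mS$, $\Sb$, $\Pb$}
A {\em frame} is a matrix $G=\left[\begin{smallmatrix}N\\ D\end{smallmatrix}\right]\in R^{n\times m}$ with a left inverse over $R$. Let $\Sb$ be the set of frames modulo right multiplication by $\GL_m(R)$. Its quotient topology is the {\em graph topology}. The quotient map is open, and so $\Sb$ is first countable.

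The classes with $\det D$ not identically zero are the plants $P=ND^{-1}$ in $\mS:=\mS(R,p,m)$. For $R=\calA_+$ and $p=m=1$, this is the set of stabilizable plants used in \cite{RupSas}; see \cite[Remark~3.1]{Sas0}. A plant is {\em stable} if $\det D\in\inv R$.

Taking ranges pointwise gives a continuous map $\Sb\to\calM$. It is injective: if $G_1,G_2$ have the same ranges and $L_1G_1=I$, then $G_2=G_1(L_1G_2)$, and vice versa. We use the same letter for a point of $\Sb$ and for its image, although the graph topology is in general finer than that of $\calM$. The zero plant is $\zero$. Put
$$
\Pb:=\{(P,Q)\in\Sb\times\Sb:\kappa(P,Q)<1\}.
$$

\begin{lemma}\label{lem_basic}
\begin{enumerate}
\item $\Sb$ is path connected and simply connected. The group $\GL_n(R)$ is path connected and acts transitively on $\Sb$.
\item $\Pb$ is locally path connected and $\calP$ is dense in it. Each path component of $\Pb$ contains exactly one path component of $\calP$.
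\end{enumerate}
\end{lemma}

\begin{proof}
(1) The maps $\varphi_r$ deform $\Sb$ onto $\Gr$, and $\GL_n(R)$ onto $\GL_n(\mC)$. If $LG=I$ and $G'$ is close to $G$, then $W:=I+(G'-G)L$ is invertible by (R1), and $WG=G'$. So the frames form an open set, and the orbits in $\Sb$ are open. As $\Sb$ is connected, there is only one orbit.

(2) The pairs of frames representing points of $\Pb$ form an open set $O$ in a complex normed space. Call a pair good if $\det D_1\det D_2$ is not identically zero. On a complex line through a good pair, this product is a nonzero polynomial with coefficients in $R$, so all but finitely many points of the line are good. Hence the good pairs in any open ball contained in $O$ form a dense, path connected subset of that ball. The images of these balls form an open cover of $\Pb$. A path in $\Pb$ is covered by a finite chain of them, and each overlap contains points of $\calP$.
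\end{proof}

\subsection{The index $\Ind$}
Let $\Gamma:=\pi_1(\calM,\zero)$, with paths composed from left to right. For $P\in\Sb$, choose a path $c_P$ in $\Sb$ from $\zero$ to $P$. If $\gamma$ is a path in $\calM$ from $P\in\Sb$ to $Q\in\Sb$, put
$$
[P,\gamma,Q]:=[c_P*\gamma*c_Q^{-1}]\in\Gamma .
$$
By Lemma~\ref{lem_basic}(1), this does not depend on the choice of $c_P$ and $c_Q$. Consequently it is constant along continuous families of such triples.

\begin{definition}
For $(P,Q)\in\Pb$, we define $\Ind(P,Q):=[P,\sigma_{P,Q},Q]$.
\end{definition}

Here $\sigma_{P,Q}$ may be replaced by any path from $P$ to $Q$ in $\calB(P)$. This gives the following properties.
\begin{itemize}
\item[(I1)] $\Ind$ is locally constant, $\Ind(P,P)=1$, and $\Ind(Q,P)=\Ind(P,Q)^{-1}$.
\item[(I2)] If $\kappa(P_1,P_2)+\kappa(P_2,P_3)<1$, then
$$\Ind(P_1,P_3)=\Ind(P_1,P_2)\Ind(P_2,P_3).$$
\item[(I3)] If $W\in\GL_n(R)$ and the path $W\sigma_{P,Q}$ lies in $\calB(WP)$, then $\Ind(WP,WQ)=\Ind(P,Q)$. For given $P$ and $W$, this applies whenever $\kappa(P,Q)$ is small enough.
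\item[(I4)] If $\psi:X'\to X$ is continuous and $f\mapsto f\circ\psi$ maps $R$ into $R'\subset C(X')$, then $\Ind(P\circ\psi,Q\circ\psi)=\Ind(P,Q)\circ\psi$.
\end{itemize}
For (I3), join $W$ to $I$ to see that $[WP,W\gamma,WQ]=[P,\gamma,Q]$.

\subsection{The notation $w$ and $\tau$}
Let $Y$ be the space of loops in $\Gr$ based at $\zero$. Then $\Gamma$ is the group $[X,Y]$ of homotopy classes of maps $X\to Y$. Write $[f]$ for the class of $f\in\inv C(X)$ modulo exponentials.

A loop $\gamma$ in $\calM$ lifts to a path of injective $n\times m$ matrix functions, going from $G_\zero:=\left[\begin{smallmatrix}0\\ I\end{smallmatrix}\right]$ to $G_\zero\Phi$ for some $\Phi\in\GL_m(C(X))$. The formula $w([\gamma]):=[\det\Phi]^{-1}$ defines a homomorphism on $\Gamma$. If $G_1,G_2$ are frames of $P_1,P_2$, then
\begin{equation}\label{eq_w}
w(\Ind(P_1,P_2))=[\det(G_1^*G_2)].
\end{equation}
Indeed, each $G_i$ can be joined to $G_\zero$ through frames, by (R3). Also, $\sigma_{P_1,P_2}$ lifts to the segment from $G_1$ to $G_2\Phi$, where $\Phi=(G_1^*G_2)^{-1}G_1^*G_1$.

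For $X=\mT$, the map $w$ is the usual isomorphism $\pi_1(Y)=\pi_2(\Gr)\cong\mZ$. Let $\ell:\mT\to Y$ satisfy $w([\ell])=[z]$. For general $X$ and $f\in\inv C(X)$, put
$$
\tau(f):=[\ell\circ(f/|f|)]\in\Gamma .
$$
This element depends only on $[f]$. We have $w(\tau(f))=[f]$, and $\tau(f^j)=\tau(f)^j$ for $j\in\mZ$.

\subsection{The group $\Gamma$ for $\calA_+^\Lambda$, and the metric $d_{\calA_+}$}\label{sub_gamma}
Let $R=\calA_+^\Lambda$. Then $C(X)$ is the direct sum of $C_0(i\mR)$ and the almost periodic functions with frequencies in $\Lambda$. So $X$ is the disjoint union of $i\mR$ and the compact dual group $\Lh$. There is a retraction $\varrho:X\to\Lh$ with $f\circ\varrho=f_{AP}$. The function $b$ equals $1$ on $\Lh$, and identifies $X/\Lh$ with $\mT$.

By Bohr's theorem on mean motion, each $f\in\inv C(X)$ satisfies $[f]=[e_ab^k]$ for unique $a\in\Lambda$ and $k\in\mZ$. Up to signs, $(a,k)$ is the index used in \cite{BalSas}. We define $a(g)$ and $k(g)$ for $g\in\Gamma$ by
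$$
w(g)=[e_{a(g)}b^{k(g)}].
$$
The distance $d_{\calA_+}(P_1,P_2)$ of \cite{BalSas} equals $\kappa(P_1,P_2)$ if $\det(G_1^*G_2)$ is invertible with index $(0,0)$, and equals $1$ otherwise. (Normalized factorizations are not needed in this form of the definition.) By \eqref{eq_w}, $d_{\calA_+}=d_\Pi$.

We will use the following argument principle: for $f\in R\cap\inv C(X)$,
\begin{equation}\label{eq_argument}
f\in\inv R\iff[f]=[1].
\end{equation}
For $\Lambda=\mR$, this is in \cite[Subsection~5.3]{BalSas}. In general, suppose that $f\in R$ is invertible in $\calA_+$. Then the set of $r$ with $\varphi_rf\in\inv R$ is open and closed in $[0,1]$ and contains $0$. So $f\in\inv R$.

The homomorphism $g\mapsto(k(g),g|_{\Lh})$ is an isomorphism
\begin{equation}\label{eq_split}
\Gamma\cong\mZ\times[\Lh,Y].
\end{equation}
It is onto, because $\tau(b)^j\,(g'\circ\varrho)$ is mapped to $(j,g')$. If $g|_{\Lh}=1$, then by homotopy extension $g$ factors through $X/\Lh$, and so $g=\tau(b)^{k(g)}$. This proves injectivity. We identify $\mZ$ with $\langle\tau(b)\rangle$ and $[\Lh,Y]$ with $\ker k$. In particular, $\ker a=\mZ\times\Pi$.

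For $\alpha\in\pi_j(Y)$ and $t_1,\dots,t_j\in\Lambda$, let $\alpha(t_1,\dots,t_j)$ be the class of
$$
X\xrightarrow{\ (e_{t_1},\dots,e_{t_j})\ }\mT^j\longrightarrow S^j\xrightarrow{\ \alpha\ }Y,
$$
where the middle map has degree $1$. We recall a theorem of G.\,W.~Whitehead on maps from tori to loop spaces; see \cite{Whi54} and \cite[Chapter~X]{Whi}.

\begin{proposition}\label{prop_whitehead}
Let $\Lambda\cong\mZ^d$. Let $F^j\subset[\Lh,Y]$ consist of the classes which are trivial on the $(j-1)$-skeleton of the torus $\Lh$. Then
$$
[\Lh,Y]=F^1\supset F^2\supset\dots\supset F^{d+1}=1
$$
is a central series. The primary obstruction gives isomorphisms, natural in $\Lambda$,
\begin{equation}\label{eq_graded}
F^j/F^{j+1}\cong H^j(\Lh;\pi_j(Y))=\ext^j\Lambda\otimes\pi_j(Y),
\end{equation}
under which $\alpha(t_1,\dots,t_j)$ corresponds to $(t_1\wedge\dots\wedge t_j)\otimes\alpha$.
\end{proposition}

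For $j=1$ this isomorphism is induced by $a$, and so $F^2=\Pi$. For arbitrary $\Lambda$, the group $[\Lh,Y]$ is the direct limit of the corresponding groups for the finitely generated subgroups of $\Lambda$. Indeed, maps and homotopies can be uniformly approximated by ones depending on finitely many characters. Defining $F^j$ as a direct limit, we see that \eqref{eq_graded} and $F^2=\Pi$ remain true, and that $F^j=1$ for $j>\rank\Lambda$.

\section{An example of $P_1$, $P_2$ with $d_{\calA_+}(P_1,P_2)$ small and $\Ind(P_1,P_2)\neq1$}\label{sec_example}

Let $p=m=1$, let $t_1,t_2\in\Lambda$ be positive, and let $0<\epsilon<1/2$. Consider a plant and a delayed copy of it:
\begin{equation}\label{eq_example}
P_1(s)=\frac{\epsilon}{1-2e^{-t_1s}},\qquad P_2(s)=\frac{\epsilon e^{-t_2s}}{1-2e^{-t_1s}}.
\end{equation}
Write $z_i=e_{t_i}$. The columns $G_1=(\epsilon,1-2z_1)$ and $G_2=(\epsilon z_2,1-2z_1)$ are frames. For $G_2$, this holds because $z_2$ divides $(2z_1)^j$ for large $j$, while $1-2z_1$ divides $1-(2z_1)^j$. On $X$ we have $|P_i|\leq\epsilon$, and
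$$
G_1^*G_2=\epsilon^2z_2+|1-2z_1|^2
$$
has positive real part. Hence $d_{\calA_+}(P_1,P_2)\leq2\epsilon$.

The index $\Ind(P_1,P_2)$ is represented by the image in $\Gr=S^2$ of the following closed path in $\mC^2\setminus\{0\}$:
\begin{align*}
&(r\epsilon,\ 1), && r\text{ from }0\text{ to }1,\\
&(\epsilon,\ 1-2rz_1), && r\text{ from }0\text{ to }1,\\
&(\epsilon(1-r+rz_2),\ 1-2z_1), && r\text{ from }0\text{ to }1,\\
&(\epsilon r^{t_2/t_1}z_2,\ 1-2rz_1), && r\text{ from }1\text{ to }0.
\end{align*}
The first two pieces form $c_{P_1}$, the third lies in $\calB(P_1)$, and the last is $c_{P_2}^{-1}$, obtained from (R3).

Regard $(z_1,z_2)$ as a variable in $\mT^2$. After normalization, these formulas define a map $\mT^2\times S^1\to S^3$. The value $(-1,0)$ is attained exactly once, namely on the last piece at $r=1/2$, $z_1=1$, $z_2=-1$, and this is a regular point. So the degree is $\pm1$. Maps from $\mT^2$ to the loop space of $S^3$ are classified by this degree. Composing with the Hopf map $S^3\to S^2$, we obtain
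$$
\Ind(P_1,P_2)=\alpha(t_1,t_2),
$$
where $\alpha$ is a generator of $\pi_2(Y)=\pi_3(S^2)\cong\mZ$.

By \eqref{eq_graded}, the class of the index in $F^2/F^3=\ext^2\Lambda$ is $\pm t_1\wedge t_2$. This is nonzero when $t_2/t_1$ is irrational. In that case $P_1$ cannot be deformed into $P_2$ in the graph topology while staying at chordal distance less than $1$ from $P_1$, however small $\epsilon$ may be.

\section{Completeness of the homotopy index}\label{sec_h}

\subsection{An approximation lemma}

\begin{lemma}\label{lem_approx}
Let $K$ be a compact Hausdorff space, let $A:K\to C(X)^{n\times n}$ be continuous, and let $\eta>0$. Then there are $\theta\in\Theta$ and a continuous map $B:K\to R^{n\times n}$ such that $\|\theta A(\xi)-B(\xi)\|_\infty<\eta$ for all $\xi\in K$, and $B(\xi)=0$ whenever $A(\xi)=0$. The same $\theta$ can be used for finitely many such maps $A$.
\end{lemma}

\begin{proof}
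Choose a finite partition of unity $(\psi_i)$ on $K$ and points $\xi_i$ such that $\|A(\xi)-A(\xi_i)\|_\infty<\eta/2$ where $\psi_i(\xi)\neq0$. By (R2), there are a common $\theta$ and matrices $B_i$ over $R$ with $\|\theta A(\xi_i)-B_i\|_\infty<\eta/2$. Take
$$
B(\xi):=\min\big(1,\|A(\xi)\|_\infty/\eta\big)\sum_i\psi_i(\xi)B_i .
$$
For the last claim, use the disjoint union of the parameter spaces.
\end{proof}

We will always use $B$ through $e^B$, which belongs to $\GL_n(R)$ by (R1). In this way coprimeness is never lost.

\subsection{The $h$-principle}
Let $\calT$ be the space of triples $(P,Q,\gamma)$, where $P,Q\in\Sb$ and $\gamma:[0,1]\to\calM$ is a path with
$$
\kappa(P,\gamma_0)<1,\qquad\gamma_1=Q .
$$
Paths carry the uniform topology. We identify $\Pb$ with the set of triples in which $\gamma$ is constant.

\begin{theorem}\label{thm_h}
Let $K$ be a compact Hausdorff space, let $L\subset K$ be closed, and let $0<\epsilon<1$. Every continuous map $K\to\calT$ which sends $L$ into $\Pb$ is homotopic, through such maps, to a map into $\{(P,Q)\in\Pb:\kappa(P,Q)<\epsilon\}$. In particular, the inclusion $\Pb\subset\calT$ is a weak homotopy equivalence.
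\end{theorem}

The idea is to follow $\gamma$ in short steps, and to use Lemma~\ref{lem_move} at each step to pull the two subspaces together again.

\begin{proof}
We regard $P$ and $\gamma_t$ as maps $K\times X\to\Gr$. Fix $0<\delta<\epsilon/12$, and put $\lambda:=1+4/\delta$.

\smallskip
{\em Step 1. Reduction to the case $\kappa(P,\gamma_0)\leq\delta$.} Let $A:=\nn(P,\gamma_0)$. By Lemma~\ref{lem_move} and compactness, $\kappa(e^{\zeta A}P,e^{\zeta A}\gamma_0)$ is bounded away from $1$ on $K\times X\times\{|\zeta|\leq\lambda\}$. It is at most $\delta/2$ when $|\zeta|=\lambda$. These bounds hold in particular for $\zeta=t\lambda\theta(x)$, whatever $\theta\in\Theta$ is.

Hence, if we apply Lemma~\ref{lem_approx} with $\eta$ small enough, then $W_t:=e^{t\lambda B}$ satisfies
$$
\kappa(W_tP,W_t\gamma_0)<1\quad(0\leq t\leq1),\qquad\kappa(W_1P,W_1\gamma_0)\leq\delta .
$$
The homotopy $(W_tP,W_tQ,W_t\gamma)$ keeps constant paths constant. So we may assume that $\kappa(P,\gamma_0)\leq\delta$.

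\smallskip
{\em Step 2. Choice of the constants.} Take a unitary lift $\gamma_t=u_t\gamma_0$. Choose $0=t_0<\dots<t_l=1$ such that the matrices
$$
v_{j,t}:=u_tu_{t_{j-1}}^{-1}\qquad(1\leq j\leq l,\ 0\leq t\leq1)
$$
satisfy $\|v_{j,t}-I\|\leq\delta/2$ for $t\in[t_{j-1},t_j]$. For these $t$, the matrix $v_{j,t}$ moves each subspace by at most $\delta$.

Let $\rho_j,\chi:[0,1]\to[0,1]$ be continuous, with $\rho_j=0$ on $[0,t_{j-1}]$, $\rho_j=1$ on $[t_j,1]$, $\chi=0$ on $[0,\delta]$, and $\chi=1$ on $[2\delta,1]$.

Finally, choose $\eta>0$ with the following property. If matrices $M_1,\dots,M_l$ of norm at most $\lambda$ are each changed by less than $\eta$, then for every $E\in\Gr$ the subspace $e^{M_l}\cdots e^{M_1}E$ changes by at most $\delta/2$.

\smallskip
{\em Step 3. The recursion.} We construct maps $f_j,g_j:K\times X\to\Gr$ with $\kappa(f_j,g_j)\leq5\delta$, starting from $f_0:=P$ and $g_0:=\gamma_0$. Given $f_{j-1}$ and $g_{j-1}$, define pointwise on $K\times X$
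$$
A_j:=\lambda\,\chi\big(\kappa(f_{j-1},g_{j-1})\big)\,\nn(f_{j-1},g_{j-1}).
$$
Apply Lemma~\ref{lem_approx}, with parameter space $K\times[0,1]$, to the two families
$$
\rho_j(t)A_j\quad\text{and}\quad\rho_j(t)v_{j,t}A_jv_{j,t}^{-1}.
$$
This gives $\theta_j\in\Theta$ and respective approximants $B_{j,t}$ and $B'_{j,t}$. Put
$$
f_j:=e^{\theta_jA_j}f_{j-1},\qquad g_j:=v_{j,t_j}e^{\theta_jA_j}g_{j-1}.
$$
By Lemma~\ref{lem_move}, applying $e^{\theta_jA_j}$ to $f_{j-1}$ and $g_{j-1}$ makes their distance at most $\delta/2$ at the points where it was at least $2\delta$. At the other points the new distance is at most $4\delta$. The factor $v_{j,t_j}$ adds at most $\delta$. Hence $\kappa(f_j,g_j)\leq5\delta$.

\smallskip
{\em Step 4. The homotopy.} With the factors for larger $j$ placed on the left, let
$$
U_t:=\prod_j\exp\big(\rho_j(t)\theta_jA_j\big),\qquad
U'_t:=\prod_j\exp\big(\rho_j(t)\theta_jv_{j,t}A_jv_{j,t}^{-1}\big).
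$$
We have
$$
U'_t\gamma_t=u_t\prod_j\Big(u_{t_{j-1}}^{-1}e^{\rho_j(t)\theta_jA_j}u_{t_{j-1}}\Big)\gamma_0 .
$$
When $\rho_j(t)=1$, the $j$th factor here carries $u_{t_{j-1}}^{-1}g_{j-1}$ to $u_{t_j}^{-1}g_j$. So for $t\in[t_{j-1},t_j]$,
$$
U_tP=e^{\rho_j(t)\theta_jA_j}f_{j-1},\qquad U'_t\gamma_t=v_{j,t}e^{\rho_j(t)\theta_jA_j}g_{j-1}.
$$
By Lemma~\ref{lem_move}, $\kappa(U_tP,U'_t\gamma_t)\leq2\cdot5\delta+\delta$.

Now put $V_t:=\prod_j\exp B_{j,t}$ and $V'_t:=\prod_j\exp B'_{j,t}$. These are continuous families in $\GL_n(R)$, and $V_0=V'_0=I$. By the choice of $\eta$,
$$
\kappa(V_tP,V'_t\gamma_t)\leq12\delta<\epsilon\qquad(0\leq t\leq1).
$$
Therefore
$$
t\mapsto\big(V_tP,\ V'_tQ,\ r\mapsto V'_t\gamma_{t+(1-t)r}\big)
$$
is a homotopy in $\calT$. It starts at the given map. At $t=1$ the path is constant, and $\kappa(V_1P,V_1'Q)<\epsilon$.

Over $L$, the path $\gamma$ is constant. Since $\kappa(P,\gamma_0)\leq\delta$, induction on $j$ gives $A_j=0$, $f_j=P$ and $g_j=\gamma_0$ there. Thus $V_t=V'_t=I$ over $L$, and the homotopy of this step is stationary on $L$.

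The last assertion of the theorem follows by taking $K$ to be a ball and $L$ its boundary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_components}}
The argument applies to every ring satisfying (R1)--(R3). Extend $\Ind$ to $\calT$ by
$$
(P,Q,\gamma)\mapsto[P,\sigma_{P,\gamma_0}*\gamma,Q].
$$
This is constant on path components. Given a triple, first move the initial point of $\gamma$ back to $P$ along $\sigma_{P,\gamma_0}$. Then move $P$ and $Q$ back to $\zero$ along $c_P$ and $c_Q$, prolonging the path as they move. This joins the triple to one of the form $(\zero,\zero,\gamma')$, where $\gamma'$ is a loop representing its index. Every loop gives such a triple, and homotopic loops give triples in the same component. So the path components of $\calT$ correspond bijectively to the elements of $\Gamma$. Theorem~\ref{thm_h} and Lemma~\ref{lem_basic}(2) now give both claims. \qed

\section{Classification of the $\nu$-metrics}\label{sec_class}

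In this section, $R$ is any ring satisfying (R1)--(R3).

\subsection{The indices of small plants}
A point $P\in\Sb$ satisfies $\kappa(\zero,P)<1$ exactly when $\det D\in\inv C(X)$. In this case $P\in\mS$, and $P=ND^{-1}$ is a continuous matrix function on $X$. Put
\begin{align*}
\Gamma_+&:=\{\Ind(\zero,P):\kappa(\zero,P)<1\},\\
\Gamma_{\rm u}&:=\{\Ind(\zero,P):\kappa(\zero,P)<1,\ P\text{ is not stable}\}.
\end{align*}
By (I1), $\Ind(\zero,\epsilon P)$ does not depend on $\epsilon>0$. So each element of $\Gamma_+$ is attained with $\kappa(\zero,P)$ as small as we please.

\begin{proposition}\label{prop_positive}
\begin{enumerate}
\item $\Gamma_+$ is closed under products.
\item $\tau(f)\in\Gamma_+$ for every $f\in R\cap\inv C(X)$.
\item For every finite subset of $\Gamma$, there is a $\theta\in\Theta$ such that $\tau(\theta)h\in\Gamma_+$ for all $h$ in this subset.
\end{enumerate}
\end{proposition}

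\begin{proof}
(1) Let $g=\Ind(\zero,P)$ and $h=\Ind(\zero,Q)$. Write $P=W\zero$ with $W\in\GL_n(R)$. For small $\epsilon$, (I3) gives $\Ind(P,W(\epsilon Q))=h$, and then (I2) gives $\Ind(\zero,W(\epsilon Q))=gh$.

(2) Let $G(f)$ be the frame in which $D=\operatorname{diag}(f,1,\dots,1)$, and $N$ has $1$ in position $(1,1)$ and zeros elsewhere. Let $P_f$ be its class. For $c_{P_f}$ we can take a fixed path of constant frames from $G_\zero$ to $G(1)$, followed by $G(1-t+tf)$. Then the value at $x$ of the loop defining $\Ind(\zero,P_f)$ depends only on $f(x)$. Thus $\Ind(\zero,P_f)=[\ell'\circ f]$, for a map $\ell':\mC\setminus\{0\}\to Y$ independent of $R$ and $f$. Taking $f=z$ in the Wiener algebra of one variable and using \eqref{eq_w}, we find that $\ell'|_\mT$ is homotopic to $\ell$. So $\Ind(\zero,P_f)=\tau(f)$.

(3) Let $J$ be the $p\times m$ matrix with ones on the main diagonal and zeros elsewhere, and let $A:=\left[\begin{smallmatrix}0&J\\0&0\end{smallmatrix}\right]$. For $\lambda>2$, $z\in\mT$ and $0\leq t\leq1$, put
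$$
v_t(z):=e^{t\lambda zA^*}e^{tzA}.
$$
If $\|Z\|\leq1/2$ and $M:=Z+zJ$, then
$$
v_1(z)\begin{bmatrix}Z\\ I\end{bmatrix}=\begin{bmatrix}M\\ I+\lambda zJ^*M\end{bmatrix}.
$$
If $m\leq p$, then $J^*M=zI+J^*Z$ has all its singular values at least $1/2$. If $m>p$, the same holds for $MJ^*$. In both cases, the range of the last matrix is the graph of
$$
M(I+\lambda zJ^*M)^{-1}=(I+\lambda zMJ^*)^{-1}M,
$$
whose norm is at most $3/(\lambda-2)$. Hence
\begin{equation}\label{eq_attract}
\kappa(\zero,E)\leq\tfrac13\implies\kappa(\zero,v_1(z)E)\leq\frac{3}{\lambda-2}.
\end{equation}
The loops
$$
\ell_\lambda(z):=\sigma_{\zero,v_1(z)\zero}*\big(t\mapsto v_t(z)\zero\big)^{-1}
$$
define a map $\mT\to Y$. Its class is $[\ell]^c$, where the integer $c$ depends only on $\lambda$.

Now let $h\in\Gamma$. By Section~\ref{sec_h}, $h=\Ind(P,Q)$ with $\kappa(P,Q)<1/3$. Write $P=W\zero$. Applying (I3) to $W^{-1}$, we find $\rho\in(0,1/3)$ such that
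\begin{equation}\label{eq_rho}
Q'\in\Sb,\ \kappa(P,Q')<\rho\implies\Ind(P,Q')\in\Gamma_+ .
\end{equation}
Fix $\lambda$ with $3/(\lambda-2)<\rho/2$. Take a unitary lift $c_P(r)=u_r\zero$, and put $u:=u_1$. Apply Lemma~\ref{lem_approx} to $uAu^{-1}$ and $uA^*u^{-1}$, obtaining $\theta$ and approximants $B,B'$. Set
$$
U_t:=u\,v_t(\theta)\,u^{-1},\qquad V_t:=e^{t\lambda B'}e^{tB}\in\GL_n(R).
$$
If $\eta$ was taken small enough, then $\kappa(U_tf,V_tf)<\rho/2$ for all $f\in\calM$ and all $t$.

Let $P':=V_1P$ and $Q':=V_1Q$. By \eqref{eq_attract}, the whole path $V_1\sigma_{P,Q}$ is at distance less than $\rho$ from $P$. So (I3) gives $\Ind(P',Q')=h$. By (I2) and \eqref{eq_rho},
$$
\Ind(P,P')\,h=\Ind(P,Q')\in\Gamma_+ .
$$
To compute $\Ind(P,P')$, take $c_{P'}=c_P*(t\mapsto V_tP)$. Then $\Ind(P,P')$ is the conjugate by $c_P$ of the loop $\sigma_{P,V_1P}*(t\mapsto V_tP)^{-1}$. We may replace $V_t$ by $U_t$ in this loop, since the paths $\sigma_{U_tP,V_tP}$ give a homotopy whose end point stays in $\calB(P)$. The resulting loop is $u\cdot(\ell_\lambda\circ\theta)$. The loops $u_r\cdot(\ell_\lambda\circ\theta)$ form a free homotopy whose base point traces $c_P$. Therefore
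$$
\Ind(P,P')=[\ell_\lambda\circ\theta]=\tau(\theta)^c .
$$
Thus $\tau(\theta)^ch\in\Gamma_+$. For finitely many $h$, we choose first a common $\lambda$ and then a common $\theta$. By (1) and (2) we may increase $c$, so that $c\geq1$. Then $\theta^c\in\Theta$ has the required property.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm_abstract}
The map $H\mapsto d_H$ given by \eqref{eq_dH} is a bijection from the set of subgroups of $\Gamma$ disjoint from $\Gamma_{\rm u}$ onto the set of $\nu$-metrics on $\mS(R,p,m)$.
\end{theorem}

\begin{proof}
Let $d$ be a $\nu$-metric. The set $\{d<1\}$ is open in $\calP$. It is also closed in $\calP$, being the set where the continuous functions $d$ and $\kappa$ agree. So it is a union of path components. By Section~\ref{sec_h}, $d=d_H$ for a unique subset $H\subset\Gamma$. Clearly $1\in H=H^{-1}$.

Let $g,h\in H$. By Proposition~\ref{prop_positive}(3), there are $\theta\in\Theta$ and plants $P_1,P_2,P_3$ with $\kappa(\zero,P_i)<1/4$, whose indices $\Ind(\zero,P_i)$ are $\tau(\theta)$, $\tau(\theta)g$ and $\tau(\theta)gh$. By (I2),
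$$
\Ind(P_1,P_2)=g,\qquad\Ind(P_2,P_3)=h,\qquad\Ind(P_1,P_3)=gh .
$$
The triangle inequality gives
$$
d(P_1,P_3)\leq\kappa(P_1,P_2)+\kappa(P_2,P_3)<1.
$$
Hence $gh\in H$, and $H$ is a subgroup.

Suppose that $\Ind(\zero,P)\in H$ for an unstable $P$. Then $d(\zero,\epsilon P)\to0$ as $\epsilon\to0$. This is impossible, because the plants $\epsilon P$ are unstable, while the stable plants form a neighbourhood of $\zero$. So $H\cap\Gamma_{\rm u}=\emptyset$.

Conversely, let $H$ be a subgroup disjoint from $\Gamma_{\rm u}$. By (I1), $d_H$ is symmetric and vanishes exactly on the diagonal. The triangle inequality needs checking only when $d_H(P_1,P_2)+d_H(P_2,P_3)<1$, and then it follows from (I2).

If $Q_j\to P$ in the graph topology, then $d_H(P,Q_j)\to0$ by (I1). Suppose conversely that $d_H(P,Q_j)\to0$. Write $P=W\zero$, and put $Q'_j:=W^{-1}Q_j$. Then $\kappa(\zero,Q'_j)\to0$, and (I3) gives $\Ind(\zero,Q'_j)\in H$ for large $j$. So these $Q'_j$ are stable, and $\|Q'_j\|_\infty\to0$. The frames $W\left[\begin{smallmatrix}Q'_j\\ I\end{smallmatrix}\right]$ of $Q_j$ therefore converge to the frame $WG_\zero$ of $P$.
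\end{proof}

\subsection{Robust stability}
For $C\in\mS(R,m,p)$, put $\mu_{P,C}:=\|\mathbf{H}(P,C)\|_\infty^{-1}$ if $C$ stabilizes $P$, and $\mu_{P,C}:=0$ otherwise. The inequality below is due to Vinnicombe \cite{Vin} in the rational case. For $d_{\calA_+}$ it is \cite[Theorem~4.6]{BalSas}.

\begin{proposition}\label{prop_robust}
For every $\nu$-metric $d$, all $P,Q\in\mS(R,p,m)$ and all $C\in\mS(R,m,p)$,
\begin{equation}\label{eq_robust}
\arcsin\mu_{Q,C}\geq\arcsin\mu_{P,C}-\arcsin d(P,Q).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $d(P,Q)<\mu_{P,C}$. Then $d(P,Q)=\kappa(P,Q)<1$, and $\Ind(P,Q)\in H$, where $d=d_H$. Let $C=N_CD_C^{-1}$ be a right coprime factorization, and put $G_C:=\left[\begin{smallmatrix}D_C\\ N_C\end{smallmatrix}\right]$. Let $G_P,G_Q$ be frames of $P,Q$.

The matrix $\mathbf{H}(P,C)$ is the projection onto the range of $G_P$ along that of $G_C$. It has entries in $R$ exactly when $W:=[\,G_C\ \ G_P\,]\in\GL_n(R)$. In that case $\arcsin\mu_{P,C}$ is the minimum over $X$ of the smallest angle between the two ranges.

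Replacing a subspace $E$ by $F$ changes its smallest angle with a fixed subspace by at most $\arcsin\kappa(E,F)$. So the path $\sigma_{P,Q}$ is everywhere transversal to the range of $G_C$, which means that $W^{-1}\sigma_{P,Q}$ lies in $\calB(\zero)$. By (I3), $\Ind(\zero,W^{-1}Q)\in H$, and so $W^{-1}Q$ is stable. Thus $W^{-1}[\,G_C\ \ G_Q\,]$ is block triangular with invertible diagonal blocks, and $C$ stabilizes $Q$. The same estimate on angles now gives \eqref{eq_robust}.
\end{proof}

\section{The $\nu$-metrics over $\calA_+^\Lambda$}\label{sec_delay}

From now on $R=\calA_+^\Lambda$, and we write $\tau_t:=\tau(e_t)$.

\subsection{Positive mean motion}
The next result shows that an arbitrarily small positive mean motion suffices to realize any values of the other invariants.

\begin{proposition}\label{prop_cone}
If $g\in\Gamma$ and $a(g)>0$, then $g\in\Gamma_+$.
\end{proposition}

\begin{proof}
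By Subsection~\ref{sub_gamma} and (I4), we may assume that $\Lambda\cong\mZ^d$.

\smallskip
{\em Step 1. If $0<t\in\Lambda$ and $k\in\mZ$, then $\tau(b)^k\tau_t\in\Gamma_+$.} By \eqref{eq_split}, this element equals $\tau(b^ke_t)$. By Proposition~\ref{prop_positive}(2), it is enough to find $f\in R\cap\inv C(X)$ with $[f]=[b^ke_t]$. For $k\geq0$, take $f=b^ke_t$. For $k<0$, take
$$
f(s):=(1-2e^{-ts})\prod_{i=1}^{|k|}\frac{s+1}{s-s_i},
$$
where the $s_i$ are distinct zeros of $1-2e^{-ts}$. They lie in the open right half plane, and so $[f]=[b^ke_t]$. Partial fractions and the identity
$$
\frac{1-2e^{-ts}}{s-s_i}=\int_0^te^{(s_i-s)y}\,dy
$$
show that $f\in R$.

If $d=1$, then $F^2=1$ and the proof is complete. So let $d\geq2$. For each $j\in\{2,\dots,d\}$, fix a finite set of generators of $\pi_j(Y)=\pi_{j+1}(\Gr)$. This is possible by Serre's finiteness theorem \cite{Ser}.

\smallskip
{\em Step 2. There is an integer $c\geq1$ such that
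$$
\tau_T^c\,\alpha(t_1,\dots,t_j)\in\Gamma_+
$$
for each of these generators $\alpha\in\pi_j(Y)$, and all positive $t_1,\dots,t_j,T\in\Lambda$ with $t_1+\dots+t_j<T$.}

Consider the Wiener algebra in $z_0,\dots,z_j$. Let $h$ be the class obtained by composing $(z_1,\dots,z_j):\mT^{j+1}\to\mT^j$ with the degree one map to $S^j$ and with $\alpha$. By Proposition~\ref{prop_positive}, $\tau(z_0\cdots z_j)^ch$ lies in the set $\Gamma_+$ of this algebra for all large $c$. Put $t_0:=T-t_1-\dots-t_j>0$. The substitution $z_i=e_{t_i}$ maps the Wiener algebra into $R$, and (I4) gives the claim.

\smallskip
{\em Step 3. There is an integer $M\geq1$ such that, whenever $0<T\in\Lambda$, $2\leq j\leq d$ and $h\in F^j$, the coset $\tau_T^MhF^{j+1}$ meets $\Gamma_+$.}

Expand the class of $h$ in \eqref{eq_graded} using a basis of $\Lambda$ and the chosen generators. Absorb each nonzero integer coefficient into the first factor of its wedge product. Then, modulo $F^{j+1}$, $h$ is a product of at most $M_0$ elements $\alpha(t_1,\dots,t_j)$, each with $t_1,\dots,t_j$ rationally independent. Here $M_0\geq1$ depends only on $d$ and on the number of generators.

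Since $j\geq2$, we can make the $t_i$ positive and arbitrarily small without changing $t_1\wedge\dots\wedge t_j$. To do so, run the Euclidean algorithm on $|t_1|,|t_2|$, reduce the other $t_i$ modulo the new $t_1$, and interchange $t_1$ and $t_2$ if the sign of the wedge product has changed.

So Step~2 applies to each factor. Multiply the resulting elements of $\Gamma_+$ together. Then multiply by a nonnegative power of $\tau_T$, so that the total exponent of $\tau_T$ becomes $M:=cM_0$. Since $F^j/F^{j+1}$ is central in $F^1/F^{j+1}$, the product lies in the required coset.

\smallskip
{\em Step 4. Conclusion.} As $\Lambda$ is dense in $\mR$, there is a $T\in\Lambda$ with $0<(d-1)MT<a(g)$. Put $t:=a(g)-(d-1)MT$. Then
$$
g=\tau(b)^{k(g)}\,\tau_t\,\tau_T^{(d-1)M}h_2\qquad\text{with }h_2\in\Pi=F^2 .
$$
Given $h_j\in F^j$, Step~3 provides $q_j\in\Gamma_+$ and $h_{j+1}\in F^{j+1}$ such that
$$
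\tau_T^{(d-j+1)M}h_j=q_j\,\tau_T^{(d-j)M}h_{j+1}.
$$
As $F^{d+1}=1$, we arrive at $g=\tau(b)^{k(g)}\tau_t\,q_2\cdots q_d$. This lies in $\Gamma_+$, by Step~1 and Proposition~\ref{prop_positive}(1).
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}
Let $\kappa(\zero,P)<1$ and $g=\Ind(\zero,P)$. By \eqref{eq_w}, $w(g)=[\det D]$. Hence \eqref{eq_argument} gives
$$
\Gamma_{\rm u}=\Gamma_+\setminus\Pi .
$$
By Propositions~\ref{prop_positive} and \ref{prop_cone}, this set contains every $\tau(b)^j$ with $j>0$, and every element with $a>0$. So a subgroup disjoint from $\Gamma_{\rm u}$ lies in $\ker a=\mZ\times\Pi$ and meets $\mZ$ trivially.

For the converse, it suffices to show that $\Gamma_+\cap\ker a\subset\mZ$. Suppose that $a(g)=0$, with $g$ and $P$ as above. Then $(\det D)_{AP}$ has trivial class, and so it is invertible in $R$ by \eqref{eq_argument}. Thus the plant $P\circ\varrho$, obtained by taking the almost periodic part of a frame, is stable. A stable plant $Q$ has $\Ind(\zero,Q)=1$, as the path $tQ$, $0\leq t\leq1$, shows. By (I4), $g|_{\Lh}=1$, that is, $g\in\mZ$.

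The classification now follows from Theorem~\ref{thm_abstract}, and \eqref{eq_robust} is Proposition~\ref{prop_robust}. We saw in Subsection~\ref{sub_gamma} that $d_\Pi=d_{\calA_+}$.

Finally, rational plants $P_1,P_2$ have rational frames, and these are constant on $\Lh$. Since $\Gr$ is simply connected, (I4) shows that $\Ind(P_1,P_2)\in\mZ$ whenever it is defined. So it belongs to $H$ exactly when $\det(G_1^*G_2)$ has winding number $0$. This is Vinnicombe's condition. \qed

\subsection{Proof of Theorem~\ref{thm_count}}
Put $q:=\min(p,m)$ and $l:=\max(p,m)$. In the fibration $U(q)\to U(n)/U(l)\to\Gr$, the inclusion of the fibre is null homotopic, because $q\leq l$. Hence
$$
\pi_j(Y)\cong\pi_j(U(q))\oplus\pi_{j+1}(U(n)/U(l)).
$$
Recall that $U(n)/U(l)$ is $2l$-connected and is rationally a product of spheres of dimensions $2l+1,2l+3,\dots,2n-1$. Likewise $U(q)$ is rationally $S^1\times S^3\times\dots\times S^{2q-1}$, and $\pi_2(U(q))=0$. So for $j\geq2$, the group $\pi_j(Y)$ has rank one if $j$ belongs to
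$$
\mathcal J:=\{j\text{ odd}:3\leq j\leq2q-1\}\cup\{j\text{ even}:2l\leq j\leq2n-2\},
$$
and it is finite otherwise. Moreover $j_0=\min\mathcal J$, and $\pi_j(Y)=0$ for $2\leq j<j_0$.

By \eqref{eq_graded}, $\Pi=F^2$ is therefore trivial if and only if $\rank\Lambda<j_0$. Triviality of $\Pi$ is equivalent to (1) by Theorem~\ref{thm_main}, and to (2) by Theorem~\ref{thm_components}.

If $\Lambda$ is a vector space over $\mQ$, then \eqref{eq_graded} shows that $F^j/F^{j+1}$ is $\ext^j_\mQ\Lambda$ for $j\in\mathcal J$, and is trivial for all other $j\geq2$. When $\Lambda$ has finite dimension, the series terminates, and so $F^{2n-1}=1$. By passing to the direct limit, the same holds for $\Lambda=\mR$. Thus for $\calA_+$, the group $\Pi$ has a finite central series with quotients
$$
\ext^j_\mQ\mR\qquad(j\in\mathcal J).
$$
For $p=m=1$ we have $\mathcal J=\{2\}$, and so $\Pi\cong\mR\wedge_\mQ\mR$. For all $p,m$, the group $\Pi$ has cardinality $2^{\aleph_0}$, and it maps onto a $\mQ$-vector space of that dimension. Hence both $\Pi$ and $\mZ\times\Pi$ have $2^{2^{\aleph_0}}$ subgroups, and the count follows from Theorem~\ref{thm_main}. \qed

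\begin{remark}
Let $R=\calA_+$ and $p=m=1$. Here are three consequences of the classification.

(1) For a subfield $F\subset\mR$, let $H_F$ be the kernel of $\mR\wedge_\mQ\mR\to\mR\wedge_F\mR$. In the $\nu$-metric $d_{H_F}$, the plants \eqref{eq_example} are at distance at most $2\epsilon$ if $t_2/t_1\in F$, and at distance $1$ otherwise. The choice $F=\mR$ gives $d_{\calA_+}$, and $F=\mQ$ gives the largest $\nu$-metric.

(2) The vanishing of the integer winding number is not forced. If $H$ is generated by $(1,1\wedge\sqrt2)$, then there are pairs with $k=1$ at arbitrarily small $d_H$-distance.

(3) The metric $d_{\calA_+}$ is the smallest $\nu$-metric which does not depend on the unit of time. Indeed, the substitution $s\mapsto2s$ acts on $\mZ\oplus(\mR\wedge_\mQ\mR)$ by $(k,h)\mapsto(k,4h)$. An invariant subgroup containing $(k,h)$ also contains $(3k,0)$. So $k=0$, and $H\subset\Pi$.
\end{remark}

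\begin{remark}
The function $d_{H^\infty}|_{\calA_+}$ considered in \cite{RupSas} does not occur in our list, because it fails the triangle inequality. Its index condition is imposed on $G_1^*G_2$ inside the half plane. Take the plants $P_j$ with normalized frames $G_j=(i^jre^{-s},\sqrt{1-r^2})$ for $j=0,1,2$, where $1/\sqrt2<r<1$. Then
$$
G_0^*G_1=G_1^*G_2=1-r^2+ir^2e^{-2\operatorname{Re}s}
$$
has constant positive real part. So the function takes the value $\sqrt2\,r\sqrt{1-r^2}$ on $(P_0,P_1)$ and on $(P_1,P_2)$, and this tends to $0$ as $r\to1$. Its value on $(P_0,P_2)$ is $1$, by \cite[Section~3]{RupSas}.
\end{remark}

\begin{remark}
We have used complex coefficients throughout. The plants \eqref{eq_example} are real, so the obstruction of Section~\ref{sec_example} applies to real homotopies as well. However, real Grassmannians are not simply connected, and a complete real index would also have to contain the Cauchy index of \cite{BriAnd2}. The classification of the $\nu$-metrics on real plants is not addressed here.
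\end{remark}

\end{document}
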